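# LEARNING WITH A PROBABILISTIC TEACHER: A SHORT PROOF UNDER THE BAYESIAN LAW, A COUNTEREXAMPLE IN OPERATION, AND A REPAIR FOR COMPACT EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agrawala's probabilistic teacher gives each unclassified observation a random label and then updates as though that label were correct. His main theorem says that the posterior concentrates at the correct value with probability one, provided the densities are positive and a consistent estimator exists. His proof computes probabilities under the learner's own Bayesian law. Under that law we prove the whole theorem from one inequality, without the martingale convergence theorem and without positivity.

The scheme as actually run obeys a different law, and under that law **the theorem is false**. We give a Gaussian counterexample. We then prove a replacement for exponential families with a compact parameter space, a prior of full support and a second moment bound: the scheme converges if no wrong value is self-confirming. For a finite parameter space this condition is also necessary, apart from ties.

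# CHAPTER I

# INTRODUCTION

A parameter is often easy to learn when every observation comes with its class. Without the classes, the exact posterior is a sum over all possible classifications, and this sum soon becomes too large to store. Agrawala [1] proposed following a single classification, drawn at random as the observations arrive. He called this learning with a probabilistic teacher (LPT).

His convergence theorem is Theorem 2 in Appendix A to Chapter II of [1]. Its words "with probability one" can refer to two different laws. This chapter separates them. Chapter II examines the theorem under each, with the formal statements and proofs in its appendices. Chapter III lists what remains undone.

## I.1. Problem Formulation

The setting is as follows.

1) The parameter $x$ lies in a separable metric space $(X,d)$. Its prior is $\pi_0$ and its correct value is $x_o$.

2) A pair $y=(z,h)$, consisting of an observation and a class, has density $f_x(z,h)$, jointly measurable in $(x,z,h)$. Integrals over a discrete variable are sums.

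3) The mixture density is $g_x(z)=\int f_x(z,h)\,dh$, and $q_x(h|z)=f_x(z,h)/g_x(z)$. At $x=x_o$ we write $f_o$ and $g_o$.

4) From its current distribution $\pi_k$ the learner forms
$$\bar f_k=\int f_x\,\pi_k(dx),\qquad \bar g_k=\int g_x\,\pi_k(dx),\qquad \bar q_k=\bar f_k/\bar g_k .$$

5) The next observation $z_{k+1}$ receives a label $\ell_{k+1}$ with density $\bar q_k(\cdot|z_{k+1})$. With $y_{k+1}=(z_{k+1},\ell_{k+1})$, the update is
$$\pi_{k+1}(dx)=\frac{f_x(y_{k+1})}{\bar f_k(y_{k+1})}\,\pi_k(dx). \tag{1.1}$$

Let $\mathcal F_k$ be the σ-field generated by $y_1,\dots,y_k$. We write $\pi_k\to\delta_{x_o}$ when the mass of every neighbourhood of $x_o$ tends to one. Agrawala asserts this convergence under two hypotheses:

**(H1)** The densities $f_x$ are positive.

**(H2)** Some estimators $\phi_m(y_1,\dots,y_m)$ converge to $x_o$ with probability one.

## I.2. Two Probability Laws

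**The Bayesian law $Q$.** In [1], $\pi_k$ is treated as the conditional distribution of $x_o$ given $\mathcal F_k$. In its Eqs. (A-9) to (A-13), $\bar f_k$ is used as the conditional density of $y_{k+1}$. These two properties determine the joint law of $(x_o,y_1,\dots,y_k)$. By (1.1) it is
$$\pi_0(dx_o)\prod_{i\le k}f_{x_o}(y_i)\,dy_i .$$
Conversely, Bayes' rule shows that this law $Q$ has both properties. Under $Q$ the denominators in (1.1) are almost surely positive and finite, even without (H1).

**The operating law $P$.** When the scheme is run, $x_o$ is fixed, the observations are independent with density $g_o$, and the labels come from a random number generator.

Given $\mathcal F_k$, the next pair therefore has density
$$\bar g_k(z)\,\bar q_k(h|z)\ \text{ under } Q,\qquad\qquad g_o(z)\,\bar q_k(h|z)\ \text{ under } P. \tag{1.2}$$

Drawing $x_o$ from the prior does not turn $P$ into $Q$. Under $Q$ the labels behave like the true classes, so they can carry information about $x_o$ beyond that in the observations. Labels made by a random number generator cannot.

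## I.3. Earlier Convergence Arguments

Under $Q$ the theorem is a form of Doob's consistency theorem [2], of which Miller [3] has given a detailed account. When (H2) is granted, the shortest proof we know applies Lévy's martingale convergence theorem to each set of a countable base. Agrawala, following Braverman, Daly and Fralick, also relies on martingale convergence, after verifying the martingale property by calculation.

Cooper [4] and Silverman [5] have also studied the asymptotics of the probabilistic teacher. We cite these two papers from memory and claim no priority over them.

## I.4. Summary

The argument of [1] concerns $Q$, while its applications concern $P$. The two cases need separate treatment.

### References for Chapter I

1. Agrawala, A. K., "Learning with a Probabilistic Teacher," Harvard University, Tech. Rept. 611, May 1970.
2. Doob, J. L., "Application of the Theory of Martingales," *Le Calcul des Probabilités et ses Applications*, CNRS, Paris, 1949, pp. 23–27.
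3. Miller, J. W., "A Detailed Treatment of Doob's Theorem," arXiv:1801.03122.
4. Cooper, D. B., "On Some Convergence Properties of 'Learning with a Probabilistic Teacher' Algorithms," IEEE Trans. Inform. Theory, Vol. 21, 1975.
5. Silverman, B. W., "Some Asymptotic Properties of the Probabilistic Teacher," IEEE Trans. Inform. Theory, Vol. 26, 1980.

# CHAPTER II

# THE CONVERGENCE OF THE SCHEME UNDER THE TWO LAWS

## II.1. Convergence under the Bayesian Law

Fix one good estimate $\phi_m$. If the posterior were likely, at some later time, to put appreciable mass far from $\phi_m$, then $\phi_m$ would be wrong with appreciable probability. So the posterior stays near $\phi_m$, and hence near $x_o$. Theorem 1 in Appendix A makes this precise.

The device of splitting at a first passage time comes from the maximal inequalities of Kolmogorov, Ville and Doob. Combined with an approximation argument, it is a familiar route to Lévy's theorem. The saving here is that (H2) already supplies the approximation. We need no limit theorem, no limiting posterior and no countable base, and we obtain an explicit bound.

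## II.2. Failure under the Operating Law

Take $z=Hx+v$ with $H=\pm1$. If the estimate acquires the wrong sign, the teacher reverses most labels, and the reversed labels reinforce that sign. Theorem 2 in Appendix B shows that this can go on for ever, although (H1) and (H2) hold and the prior is a reproducing Gaussian density.

The model is borrowed from work on the EM algorithm. Xu, Hsu and Maleki [6] have shown that population EM can reach a wrong fixed point in it.

## II.3. A Condition That Restores Convergence

Problem C of [1] requires a sufficient statistic of fixed dimension. We take this in exponential family form, and add compactness and a moment bound.

**(B1)** $X$ is compact, and every nonempty open subset has positive prior mass.

**(B2)** $f_x(y)=f_o(y)e^{a(x)\cdot T(y)}>0$, where $a:X\to\mathbb R^n$ is continuous, $|T(z,h)|\le\tau(z)$, and $\int\tau^2g_o<\infty$.

Suppose real observations are labelled as though $x$ were correct. The mean of $T$ is then
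$$t(x)=\iint T(z,h)\,g_o(z)\,q_x(h|z)\,dh\,dz ,$$
and the mean of $\log(f_{x'}/f_o)$ is $a(x')\cdot t(x)$. Call $x$ **self-confirming** if it maximizes $a(x')\cdot t(x)$ over $x'\in X$. Call it **strictly** self-confirming if it is the only maximizer. Self-confirming values are the fixed points of population EM.

Appendix C proves two results under (B1) and (B2). If no wrong value is self-confirming, the scheme converges to $x_o$ with $P$-probability one (Theorem 3). If $X$ is finite, every strictly self-confirming value is the limit with positive probability (Theorem 4).

The closest result to Theorem 3 that we know is due to Cappé and Moulines [7]. They treat online EM by stochastic approximation, with a Kullback–Leibler divergence as Lyapunov function. We use the same divergence, together with the free energy decomposition of Neal and Hinton [8], but need no derivatives and no stochastic approximation theorem. The concentration argument in our Step 3 goes back to Berk; see Esponda, Pouzo and Yamamoto [9]. Theorem 4 is an analogue of a result of Fudenberg, Lanzani and Strack [10] on uniformly strict Berk–Nash equilibria.

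## II.4. Examples

### II.4.1. An Unknown Mean or Variance in a Compact Interval

Let class 1 have probability $p\in(0,1)$ and density $\psi_\eta$, and let class 0 have density $N(0,R)$. Consider two cases from [1]:

- Example C-1: $\psi_\eta=N(x,R)$, with $\eta=x/R$ and $U=z$.
- Example C-2 with $\mu=0$: $\psi_\eta=N(0,1/x)$, with $\eta=-x/2$ and $U=z^2$.

In each case both classes lie in one exponential family with natural parameter $\eta$ and statistic $U$. Assume that the support of the prior is a compact interval of admissible values containing $\eta_o$. Then (B1) holds, and (B2) holds with $T=1_{\{h=1\}}(U,1)$.

Fix $\eta\ne\eta_o$. Let $\bar U$ be the mean of $U$ under $\psi_\eta$, and put
$$\alpha=q_\eta(1|z),\qquad G=\alpha\,(U-\bar U),\qquad c=\int G\,\psi_\eta .$$
The function $\alpha$ is logistic in $U$, so it is positive and monotone.

If $\alpha$ is nondecreasing, then $c=\operatorname{Cov}(\alpha,U)\ge0$. Moreover $G$ is negative for $U<\bar U$ and increases strictly from $0$ to $\infty$ for $U\ge\bar U$. Hence $G-c$ has the sign of $U-u^*$ for some $u^*$. Replacing $U$ by $-U$ gives the same conclusion when $\alpha$ is nonincreasing.

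The derivative of $a(\eta')\cdot t(\eta)$ at $\eta'=\eta$ is $\int Gg_o$. Also $\int Gg_\eta=p\int(U-\bar U)\psi_\eta=0$. Writing $\psi_{\eta_o}/\psi_\eta=r(U)$, we obtain
$$\int Gg_o=p\int G\,(\psi_{\eta_o}-\psi_\eta)=p\int(G-c)\,\big(r(U)-r(u^*)\big)\,\psi_\eta .$$
Since $r(U)$ is proportional to $e^{(\eta_o-\eta)U}$, this has the sign of $\eta_o-\eta$. A small move towards $\eta_o$ therefore increases $a(\eta')\cdot t(\eta)$, so $\eta$ is not self-confirming. By Theorem 3 the scheme converges to the correct value with $P$-probability one.

### II.4.2. An Unknown Mean with Two Possible Values

In Example C-1 take $X=\{0,x_o\}$ with $x_o\neq0$, and give both points positive prior mass. At $x=0$ the label is 1 with probability $p$, whatever $z$ may be. Since $z$ has mean $px_o$,
$$\big(a(x_o)-a(0)\big)\cdot t(0)=p\int\frac{2zx_o-x_o^2}{2R}\,g_o(z)\,dz=\frac{p\,x_o^2\,(2p-1)}{2R}.$$
By Theorems 3 and 4, the scheme succeeds with probability one if $p>1/2$, and converges to the wrong value with positive probability if $p<1/2$.

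## II.5. Summary

The theorem of [1] holds under $Q$ and fails under $P$. Within (B1) and (B2), failure under $P$ requires a wrong value that is supported by its own labels.

## Appendix A - Convergence under the Bayesian Law

**Theorem 1.** *Suppose that $\mathcal F_m$-measurable estimators $\phi_m$ converge to $x_o$ in $Q$-probability. Then $\pi_k\to\delta_{x_o}$ with $Q$-probability one. Moreover, for every $m$ and every $\varepsilon>0$,*
$$Q\Big(\sup_{k\ge m}\pi_k\{x:d(x,x_o)>2\varepsilon\}>\varepsilon\Big)\le\Big(1+\frac1\varepsilon\Big)\,Q\big(d(\phi_m,x_o)>\varepsilon\big). \tag{A-1}$$

**Proof.** Let $\Gamma=\{x:d(x,\phi_m)>\varepsilon\}$. Let $B_k$ be the event that $k$ is the first index $\ge m$ with $\pi_k(\Gamma)>\varepsilon$. The events $B_k$ are disjoint, and both $B_k$ and $\Gamma$ are determined by $\mathcal F_k$. Since $\pi_k$ is the conditional law of $x_o$ given $\mathcal F_k$,
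$$Q(x_o\in\Gamma)\ \ge\ \sum_{k\ge m}Q(B_k,\ x_o\in\Gamma)\ =\ \sum_{k\ge m}E_Q\big[1_{B_k}\pi_k(\Gamma)\big]\ \ge\ \varepsilon\,Q\Big(\bigcup_{k\ge m}B_k\Big).$$
If $x_o\notin\Gamma$, then $\Gamma$ contains every $x$ with $d(x,x_o)>2\varepsilon$. So the event on the left of (A-1) lies in $\{x_o\in\Gamma\}\cup\bigcup_k B_k$, and (A-1) follows. Letting $m\to\infty$ for each of $\varepsilon=1,\frac12,\frac13,\dots$ gives the convergence. ∎

The proof does not use (H1), and it needs (H2) only in probability.

## Appendix B - A Counterexample under the Operating Law

Let $z=Hx+v$, where $v\sim N(0,1)$ is independent of $H$. Let $H=1$ with probability $2/3$ and $H=-1$ with probability $1/3$. Take $\pi_0=N(0,1)$.

Hypothesis (H1) is clear. Since $z$ has mean $x_o/3$, (H2) holds for every $x_o$ with $\phi_m=\frac3m\sum_{i\le m}z_i$. In particular the mixture is identifiable. With $S_k=\sum_{i\le k}\ell_iz_i$, the scheme gives
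$$\pi_k=N\Big(\frac{S_k}{k+1},\frac1{k+1}\Big),\qquad \frac{\bar q_k(1|z)}{\bar q_k(-1|z)}=2\exp\Big(\frac{2S_kz}{k+2}\Big). \tag{B-1}$$

**Theorem 2.** *In this model, for every $x_o\ge5$,*
$$P\big(\text{the mean of }\pi_k\text{ is at most }-2\text{ for all }k\ge1\big)\ \ge\ \tfrac49\big(1-e^{9/2-x_o}\big)\ >\ \tfrac16 .$$

**Proof.** Put $W_k=\exp(S_k+2k+2)$. The mean of $\pi_k$ is at most $-2$ exactly when $W_k\le1$.

Suppose $W_k\le1$. Then $S_k/(k+2)\le-1$. By (B-1), the next label $\ell$ has the same sign as the next observation $z$ with probability at most $2e^{-2|z|}$. Hence
$$E[e^{\ell z}\mid\mathcal F_k,z]\le e^{-|z|}+2e^{-2|z|}e^{|z|}=3e^{-|z|}.$$
Now $|z|\ge Hz$ and $Hz\sim N(x_o,1)$, so $Ee^{-|z|}\le e^{1/2-x_o}$. Therefore
$$E[W_{k+1}\mid\mathcal F_k]\le3e^{5/2-x_o}\,W_k\le W_k\qquad\text{on }\{W_k\le1\}.$$

Let $\sigma$ be the first $k\ge1$ with $W_k>1$. The last inequality gives
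$$P(\sigma\le k\mid\mathcal F_1)\le E[W_{k\wedge\sigma}\mid\mathcal F_1]\le W_1$$
for all $k\geq1$. Thus $P(\sigma=\infty)\ge E(1-W_1)^+$.

Since $S_0=0$, the first label is independent of $(H_1,v_1)$ and equals 1 with probability $2/3$. So the event $\ell_1=-H_1$ has probability $4/9$. Given this event, $S_1\sim N(-x_o,1)$ and $W_1$ has mean $e^{9/2-x_o}$. Hence $E(1-W_1)^+\ge\frac49(1-e^{9/2-x_o})$. ∎

The set $x_o\ge5$ has positive prior mass. The claim under $P$ therefore remains false if it is asserted only for almost every $x_o$.

## Appendix C - Convergence under the Operating Law

All probabilities here refer to $P$ unless stated otherwise. We use three textbook facts.

(i) For probability densities, $\mathrm{KL}(p\|q)=\int p\log(p/q)\ge\frac12\big(\int|p-q|\big)^2$ (Pinsker's inequality).

(ii) Let a martingale start at $M_0=0$ and have increments with second moments at most $C$. Then $EM_k^2\le Ck$, $\ P(\max_{j\le k}|M_j|\ge b)\le Ck/b^2$ for $b>0$, and $M_k/k\to0$ almost surely.

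(iii) Every sequence of probability measures on a compact metric space has a weakly convergent subsequence.

**Theorem 3.** *Assume (B1) and (B2). If no $x\ne x_o$ is self-confirming, then $\pi_k\to\delta_{x_o}$ with $P$-probability one.*

**Proof.** Let $A=\max|a|$. The logarithms of $f_x/f_o$, $g_x/g_o$, $\bar f_k/f_o$ and $\bar g_k/g_o$ are bounded in absolute value by $A\tau(z)$. This justifies the integrations below. By dominated convergence, $t(x)$ and
$$D(x)=\mathrm{KL}(g_o\|g_x)$$
are continuous.

If $D(x)=0$, then $g_oq_x=f_x$, so $(a(x)-a(x'))\cdot t(x)=\mathrm{KL}(f_x\|f_{x'})\ge0$ for every $x'$. Thus $x$ is self-confirming, and $x=x_o$. By compactness it is therefore enough to show that $D_k=\int D\,d\pi_k$ tends to zero.

Put
$$K_i(x)=\mathrm{KL}(g_o\bar q_i\,\|\,g_oq_x),\qquad t_i=\iint T\,g_o\bar q_i=E[T(y_{i+1})\mid\mathcal F_i].$$
Applying (i) for each $z$, and then the Cauchy–Schwarz inequality, gives
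$$|t_i-t(x)|^2\le C_0K_i(x),\qquad C_0=2\int\tau^2g_o . \tag{C-1}$$

*Step 1. $D_k$ is at most its past average, up to a small error.* Let
$$\lambda_i(x)=\log\frac{f_x}{\bar f_i}(y_{i+1})=a(x)\cdot T(y_{i+1})+\log\frac{f_o}{\bar f_i}(y_{i+1}).$$
Factor $f_x/\bar f_i=(g_x/\bar g_i)(q_x/\bar q_i)$ and use (1.2). With Jensen's inequality this gives
$$E[\lambda_i(x)\mid\mathcal F_i]=\mathrm{KL}(g_o\|\bar g_i)-D(x)-K_i(x)\le D_i-D(x)-K_i(x).$$

Let $N_k$ and $N_k'$ be the sums over $0\le i<k$ of $T(y_{i+1})$ and of $\log(f_o/\bar f_i)(y_{i+1})$, with each term centred at its conditional mean. Put $e_k=(A|N_k|+|N'_k|)/k$. By (ii), $Ee_k=O(k^{-1/2})$, and almost surely
$$N_k/k\to0,\qquad e_k\to0,\qquad \sum_k e_k/k<\infty .$$
Fix an outcome with these properties. For all $x$ simultaneously,
$$\frac1k\log\frac{d\pi_k}{d\pi_0}(x)=\frac1k\sum_{i<k}\lambda_i(x)\le V_k-D(x)-\frac1k\sum_{i<k}K_i(x)+e_k,$$
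where $V_k=\frac1k\sum_{i<k}D_i$. The integral of the left side against $\pi_k$ is $\mathrm{KL}(\pi_k\|\pi_0)/k\ge0$. Hence
$$D_k+\kappa_k\le V_k+e_k,\qquad\text{where }\ \kappa_k=\frac1k\sum_{i<k}\int K_i\,d\pi_k\ge0. \tag{C-2}$$

*Step 2. The averages converge.* Put $u_k=V_k+e_k-D_k$, so that $u_k\ge\kappa_k\ge0$. Then
$$V_{k+1}-V_k=\frac{e_k-u_k}{k+1}.$$
Since $V_k\ge0$ and $\sum e_k/k<\infty$, the series $\sum u_k/(k+1)$ converges and $V_k$ has a limit $V$. In particular $u_k\to0$ along some subsequence. Along it, $\kappa_k\to0$ and $D_k\to V$.

*Step 3. The limit is zero.* Pass to a further subsequence along which $\pi_k\to\pi$ weakly and the bounded vectors $\bar t_k=\frac1k\sum_{i<k}t_i$ converge to some $s$. By (C-1) and convexity,
$$\int|\bar t_k-t(x)|^2\,\pi_k(dx)\le C_0\kappa_k\to0 .$$
Thus $t(x)=s$ on the support of $\pi$.

By (1.1), $\pi_k(dx)$ is proportional to $e^{k\,a(x)\cdot s_k}\pi_0(dx)$, where $s_k=\bar t_k+N_k/k\to s$. Suppose $a(x')\cdot s>a(x)\cdot s$. By continuity there are open sets $O\ni x$ and $O'\ni x'$, and a number $c>0$, such that
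$$\pi_k(O)\le e^{-ck}/\pi_0(O')$$
for all large $k$ in the subsequence. Hence $\pi(O)=0$.

So each $x$ in the support of $\pi$ maximizes $a(\cdot)\cdot s=a(\cdot)\cdot t(x)$, that is, it is self-confirming. Therefore $\pi=\delta_{x_o}$ and $V=\int D\,d\pi=0$. Now (C-2) gives $D_k\le V_k+e_k\to0$ along the whole sequence. ∎

**Theorem 4.** *Assume (B1) and (B2), with $X$ finite. If $x^*$ is strictly self-confirming, then $P(\pi_k\to\delta_{x^*})>0$.*

**Proof.** Throughout, $x$ ranges over $X\setminus\{x^*\}$. Put $b(x)=a(x^*)-a(x)$ and $\Lambda_k(x)=\log[\pi_k(x^*)/\pi_k(x)]$. With $t_i$ and $N_k$ as above,
$$\Lambda_{m+j}(x)=\Lambda_m(x)+\sum_{i=m}^{m+j-1}b(x)\cdot t_i+b(x)\cdot(N_{m+j}-N_m). \tag{C-3}$$
By dominated convergence $t_i$ is a continuous function of $\pi_i$, equal to $t(x^*)$ at $\delta_{x^*}$. Strictness says that $b(x)\cdot t(x^*)>0$. So there are $c>0$ and $L$ such that $\min_x\Lambda_i(x)\ge L$ implies $\min_x b(x)\cdot t_i\ge2c$.

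Condition on $\mathcal F_m$ and apply (ii) for each block $2^r\le j<2^{r+1}$. The probability that the last term of (C-3) falls below $-B-cj$ for some $j$ and $x$ is at most
$$C\sum_{r\ge0}\frac{2^r}{(B+c2^r)^2},$$
with a constant $C$ that does not depend on $m$ or the past. Choose $B>0$ so large that this is at most $1/2$. On the event $\{\min_x\Lambda_m(x)\ge L+B\}$, induction in (C-3) then gives $\Lambda_{m+j}(x)\ge L+cj$ for all $j$ and $x$, with conditional probability at least $1/2$.

It remains to show that this starting event has positive probability for some $m$. Strictness implies that $f_x$ and $f_{x^*}$ define different laws. If the pairs were independent with density $f_{x^*}$, the strong law would give $\Lambda_m(x)\to\infty$, so the event would have positive probability for large $m$. Under $P$ the first $m$ pairs have an almost everywhere positive density, so the event has positive $P$-probability too. ∎

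### References for Chapter II

6. Xu, J., Hsu, D., and Maleki, A., "Benefits of Over-Parameterization with EM," arXiv:1810.11344.
7. Cappé, O., and Moulines, E., "Online EM Algorithm for Latent Data Models," arXiv:0712.4273.
8. Neal, R. M., and Hinton, G. E., "A View of the EM Algorithm That Justifies Incremental, Sparse, and Other Variants," in *Learning in Graphical Models*, MIT Press, 1999.
9. Esponda, I., Pouzo, D., and Yamamoto, Y., "Asymptotic Behavior of Bayesian Learners with Misspecified Models," arXiv:1904.08551.
10. Fudenberg, D., Lanzani, G., and Strack, P., "Limit Points of Endogenous Misspecified Learning," Econometrica, Vol. 89, pp. 1065–1098, 2021.

# CHAPTER III

# CONCLUDING REMARKS AND OPEN QUESTIONS

Under the law used in its original proof, Agrawala's theorem follows at full strength from one first passage inequality. For the scheme as it is run, no proof at full strength can exist, by Theorem 2. Theorem 3 replaces that statement under additional hypotheses.

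## III.1. Suggestions for Further Work

1. *Unbounded parameter spaces.* Section II.4.1 assumes a prior supported on a compact interval. The untruncated Gaussian and Gamma priors of [1] are not covered. They would require a further argument that the estimates do not escape.

2. *A fuller converse.* Theorem 4 does not treat ties or infinite parameter spaces. We have not determined which self-confirming values attract the scheme in those cases.
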